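\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sech}{\mathrm{sech}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\large\bf Characterising zero partial correlations in quadratic exponential models\\
via separators of small capacity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:}
Palindromic Ising models on hollow trees share two properties with Gaussian
distributions: missing edges show as zero partial correlations, and conditional
correlations equal partial correlations within prime graphs. We characterise each
property separately, on every graph, for quadratic exponential models in discrete,
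continuous or mixed variables. The base measures are either symmetric, with main effects
at any chosen nodes, or arbitrary, with main effects at all nodes. Give a variable with
$k$ levels the capacity $k-1$ and represent the main effects by one extra binary node.
The partial correlation of an uncoupled pair then vanishes throughout the model if and
only if one of the two nodes is Gaussian or the pair has a separator of capacity at most
two. For Ising models we extend this criterion to all conditioning sets. Outside
Gaussian models, the second property alone forces a hollow tree whose cycles are binary
and symmetric. We also show that the hollow-tree theorem can fail in both directions at
special parameter values, and we prove a stronger form of it for every totally positive
Ising model.

\medskip
\noindent{\bf Keywords:} Auto-model; Concentration graph; Conditional correlation;
Cut-set; Hollow tree; Ising model; Network flow; Palindromic distribution; Prime graph;
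Total positivity.}

\subsection*{1 Introduction}

Dempster (1972) based covariance selection on the fact that a Gaussian conditional
independence is a zero in the inverse covariance matrix. Two years later, Besag (1974)
studied auto-models, which keep the Gaussian interaction terms $\lambda_{ij}x_ix_j$ but
let the variables be binary, binomial, Poisson or of other types. A missing interaction
still means conditional independence in these quadratic exponential models, but it need
not give a zero partial correlation. The purpose of this paper is to say exactly when it
does.

Several sufficient conditions have been found for binary variables. Loh and Wainwright
(2013) obtained zeros for pairs separated by a single node. Wermuth and Marchetti (2017)
considered Ising models without main effects, called palindromic, together with two
properties:
\begin{itemize}
\item[(P1)] the overall partial correlations vanish exactly for the missing edges;
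\item[(P2)] in the marginal distribution of each prime graph, the conditional correlation
of every pair, given the other nodes of that prime graph, equals the corresponding partial
correlation.
\end{itemize}
Their main result, Theorem 3 of that paper, states that (P1) and (P2) hold together
precisely for hollow trees. These are the graphs assembled from edges and cycles by
gluing at nodes or edges. Consequences for estimation in cycles are in Marchetti and
Wermuth (2017). Later, Tao, Li and Xue (2021, Corollary 1) gave a condition for a single
pair: in a palindromic Ising model, any separator of at most two nodes produces a zero.
They also computed an example in five nodes where a larger separator does not. We know of
no general converse, even for binary variables.

That the number of levels matters can be seen in a chain of three symmetric variables
with binary ends. The partial correlation of the ends is zero if the middle variable has
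levels $\pm1$, or levels $0,\pm1$. It is in general not zero for levels $\pm1,\pm3$, nor
for a Gaussian middle node. In a chordless 4-cycle, a single node with levels $0,\pm1$
is already enough to destroy a zero.

Our main result, Theorem \ref{Main}, explains all these cases by one count. It removes
from the hollow-tree theorem the restrictions to binary variables and to vanishing main
effects, and it decides (P1) pair by pair without any help from (P2). The new part of the
criterion is its necessity. To prove it, we carry a nonlinear term from one node to the
other along a network flow. Theorem \ref{Main} concerns whole models. Theorem \ref{Point}
adds a statement that holds at every parameter value of a totally positive Ising model.

Section 2 collects what is needed about graphs. Section 3 defines the models and states
the results. Section 4 has examples, among them two exceptions to the hollow-tree theorem
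as originally worded. Section 5 is a short discussion, and the longer proofs are in three
appendices.

\subsection*{2 Some graph notions and separation results}

Graphs are finite, simple and undirected. Two nodes are coupled if an edge joins them.
A separator of an uncoupled pair $i,j$ is a set of other nodes that meets every path from
$i$ to $j$. It is minimal if no proper subset separates this pair. The prime graphs of a
graph are its maximal induced subgraphs without a complete separator. We use their
decomposition in junction-tree form.

\begin{thm}\label{Tree}{\rm Wagner and Halin (1962), Leimer (1993).}
The prime graphs of a connected graph can be arranged in a tree so that those containing
any given node form a subtree. Two prime graphs adjacent in this tree intersect in a
complete minimal separator, which separates the remaining nodes on its two sides.
\end{thm}

These intersections are the cut-sets, counted once for each edge of the tree. A path
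that leaves a prime graph can return only through the same cut-set. Hence separation
within a prime graph implies separation in the whole graph. A connected graph is a hollow
tree if all its prime graphs are edges, triangles or chordless cycles; its cut-sets then
have at most two nodes. It is a thin tree if all prime graphs are edges.

\begin{prop}\label{Small}
For a connected graph the following are equivalent:
{\rm(a)} every uncoupled pair has a separator of at most two nodes;
{\rm(b)} every minimal separator has at most two nodes;
{\rm(c)} every prime graph is complete or a chordless cycle, and every cut-set has at most
two nodes.
\end{prop}

\begin{proof}
Clearly (b) implies (a). Suppose that a minimal separator of $i,j$ contains three nodes.
After the separator is removed, each of the three has neighbours in the component $A$ of
$i$ and in the component $B$ of $j$. A smallest tree that joins them as leaves through
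$A$ has a branch node $a\in A$, and likewise we find $b\in B$. Then $a,b$ are uncoupled
and joined by three paths with disjoint interiors. So (a) implies (b).

Assume (a) and let $P$ be an incomplete prime graph. It inherits (a), hence (b), so any
minimal separator of $P$ consists of two uncoupled nodes. Shortest paths between them
through two different components form a chordless cycle $Z$. If $P\ne Z$, take a component
of $P\setminus Z$. As $P$ is prime, this component has two uncoupled neighbours on $Z$.
They are joined by three paths with disjoint interiors, contrary to (a). Thus $P=Z$, and
(b) bounds the cut-sets.

Assume (c). An uncoupled pair with no common prime graph is separated by a cut-set.
Otherwise the pair lies on a prime graph that is a cycle, and two nodes of that cycle
separate it.
\end{proof}

Now let each node $v$ have a capacity $c_v\in\{1,2,\ldots,\infty\}$. The capacity of a
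set is the sum over its nodes. A $q$-flow from $i$ to $j$ sends $q$ indivisible units
along edges from $i$ to $j$, with $k_v\le c_v$ units passing through each other node $v$.
An edge may carry any number of units.

\begin{thm}\label{Flow}{\rm Ford and Fulkerson (1962).}
For an uncoupled pair $i,j$, a $q$-flow from $i$ to $j$ exists if and only if every
separator of $i,j$ has capacity at least $q$.
\end{thm}

We shall use a shortest flow, that is one with the least total load on the edges. It has
no directed cycle, since a cycle could be subtracted. Also, a neighbour of $j$ sends all
its units directly to $j$, since any other route could be shortened.

\subsection*{3 On linear relations in quadratic exponential models}

\subsubsection*{3.1 The models and their main effects}

Let $G$ be a connected graph with node set $N=\{1,\ldots,d\}$, $d\ge2$, and let
$W\subseteq N$. Each node has a fixed base measure $\nu_v$, a probability measure on the
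line that is not a point mass. The model consists of the distributions of $X$
proportional to
\begin{equation}\label{Model}
\exp\Big(\sum_{v\in W}\lambda_vx_v+\sum_{uv\text{ edge of }G}\lambda_{uv}x_ux_v\Big)
\prod_{v\in N}\nu_v(dx_v).
\end{equation}
Each parameter ranges over a compact interval of positive length that contains zero. We
assume that all moments of \eqref{Model} are finite on this box. Any box will do for
bounded variables, and a small one if some nodes are Gaussian. Auto-Poisson models are
covered by taking nonpositive interactions. By convexity, the exponential in
\eqref{Model} is bounded by the sum of its values at the corners of the box. Moments are
therefore smooth on the box, and they are analytic in its interior.

A node is Gaussian if $\nu_v$ is a normal distribution and binary if $\nu_v$ has two
support points. Its \emph{capacity} $c_v$ is the number of support points minus one.
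Ising models have $\nu_v$ uniform on $\pm1$; they are palindromic for $W=\emptyset$.

The covariance matrix $\Sigma$ is invertible. We write $\sigma^{ij}$ for the elements of
$\Sigma^{-1}$, the concentrations, so that the overall partial correlation is
$-\sigma^{ij}/(\sigma^{ii}\sigma^{jj})^{1/2}$. The partial correlation given a set $S$ is
$\rho_{ij.S}$. In (P2), equality is meant almost surely.

For $W\neq\emptyset$, let $G^+$ be $G$ with one extra binary node $0$, coupled to the
nodes in $W$. For $W=\emptyset$, let $G^+=G$. The extra node is the ghost spin of
Griffiths (1967).

\begin{prop}\label{Ghost}
Let all base measures be symmetric about zero, let $W\ne\emptyset$, and let $X_0$ be a
fair sign independent of $X$. Then $(X_0,X_0X)$ follows the model on $G^+$ with
$\lambda_{0v}=\lambda_v$ and no main effects. Its concentrations within $N$ are those
of $X$.
\end{prop}

\begin{proof}
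The first claim follows by substitution in \eqref{Model}. The new vector has mean zero,
and its covariance matrix is the second-moment matrix of $(1,X)$. The Schur complement of
the first element of this matrix is $\Sigma$.
\end{proof}

\subsubsection*{3.2 Constant conditional correlations of binary variables}

Baba, Shibata and Sibuya (2004) connected the agreement of partial and conditional
correlations to two requirements: linear regressions and constant conditional
correlations. For binary variables, either requirement, imposed on all pairs, implies the
other. Neither symmetry nor the form \eqref{Model} is assumed in this subsection.

\begin{prop}\label{Const}
For a strictly positive distribution of variables with levels $\pm1$, the following are
equivalent:
{\rm(a)} the conditional correlation of each pair does not depend on the levels of the
remaining variables;
{\rm(b)} the conditional mean of each variable given all others is affine;
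{\rm(c)} each of the conditional correlations in {\rm(a)} equals the partial correlation.
In that case, $\E(X_A\mid X_B)$ is affine for all disjoint sets $A,B$.
\end{prop}

\begin{proof}
In a $2\times2$ table with correlation $\rho$, both regression slopes have the sign of
$\rho$ and their product is $\rho^2$. Assume (a). Choose three nodes $u,v,w$, fix the
levels of all others, and write
\[
\E(X_u\mid\text{rest})=\alpha_u+\beta_{uv}x_v+\beta_{uw}x_w+\gamma_ux_vx_w,
\]
and similarly for $v$ and $w$. For the pair $u,v$ we get
$(\beta_{uv}+\gamma_ux_w)(\beta_{vu}+\gamma_vx_w)=\rho^2$ at both levels of $x_w$.
If $\rho=0$, both factors vanish at both levels, so $\gamma_u=\gamma_v=0$. Otherwise
$\beta_{uv}\beta_{vu}>0$ and $\beta_{uv}\gamma_v+\beta_{vu}\gamma_u=0$. In either case
$\mathrm{sign}\,\gamma_u=-\mathrm{sign}\,\gamma_v$. This can hold for all three pairs only
if $\gamma_u=\gamma_v=\gamma_w=0$. So all mixed second differences of the conditional
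means vanish, which is (b).

Under (b), the slopes are the least-squares coefficients $-\sigma^{uv}/\sigma^{uu}$.
This gives (c), and (c) implies (a). Finally, take expectations given $X_B$ in the
equations (b) for all $u\notin B$. The result is a linear system for the
$\E(X_u\mid X_B)$ with affine right-hand side. Up to scaling of rows, its matrix is a
principal submatrix of $\Sigma^{-1}$ and hence invertible.
\end{proof}

This leads to a formula that is familiar for Gaussian distributions. Square brackets
mean that a matrix is filled up with zeros.

\begin{prop}\label{Sum}
If a strictly positive binary distribution is Markov over $G$ and satisfies {\rm(P2)},
then
\begin{equation}\label{Decomp}
\Sigma^{-1}=\sum_{\text{prime graphs }P}[\Sigma_{PP}^{-1}]
-\sum_{\text{cut-sets }C}[\Sigma_{CC}^{-1}],
\end{equation}
and $\sigma^{ij}=0$ for every uncoupled pair.
\end{prop}

\begin{proof}
Let $P$ be a leaf in Theorem \ref{Tree}, with cut-set $C$, and put $A=P\setminus C$ and
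$B=N\setminus A$. By Proposition \ref{Const}, $\E(X_A\mid X_B)=\E(X_A\mid X_C)$ is affine.
The least-squares regressions of $X_A$ on $X_B$ and on $X_C$ therefore coincide. Block
inversion gives
$\Sigma^{-1}-[\Sigma_{BB}^{-1}]=[\Sigma_{PP}^{-1}]-[\Sigma_{CC}^{-1}]$, and induction gives
\eqref{Decomp}. An uncoupled pair lies in no cut-set. In any prime graph containing it,
the pair is conditionally independent given the other nodes, so (P2) makes that term zero.
\end{proof}

\subsubsection*{3.3 The two properties for general variables and graphs}

The following is our main result. It is proven in App.\ A and B.

\begin{thm}\label{Main}
In model \eqref{Model}, suppose that all base measures are symmetric about zero, or that
$W=N$.
\begin{itemize}
\item[{\rm(I)}] The concentration $\sigma^{ij}$, $i\ne j$, is zero for all parameter
values if and only if $i,j$ are uncoupled and at least one of the following holds:
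\begin{itemize}
\item[{\rm(i)}] node $i$ or node $j$ is Gaussian;
\item[{\rm(ii)}] the pair has a separator of capacity at most two in $G^+$.
\end{itemize}
For Lebesgue-almost all parameter values, $\Sigma^{-1}$ has no other zeros.
\item[{\rm(II)}] Property {\rm(P2)} holds for all parameter values if and only if all
nodes are Gaussian, or $G$ is a thin tree, or $G$ is a hollow tree with $W=\emptyset$ and
only binary nodes on its cycles.
\end{itemize}
\end{thm}

For $W=N$, every separator in $G^+$ contains node $0$. Condition (ii) then asks for a
single binary node that separates the pair in $G$. For palindromic Ising models, part (I)
shows that the condition of Tao, Li and Xue is necessary, and part (II) shows that (P2)
alone singles out the hollow trees. Property (P1) alone admits a larger class of graphs.

\begin{coro}\label{Graphs}
Suppose in Theorem \ref{Main} that no node is Gaussian. For $W=\emptyset$, {\rm(P1)} holds
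for almost all parameter values if and only if every prime graph is complete or a
chordless cycle of binary nodes, and every cut-set has capacity at most two. For $W=N$,
it does so if and only if every prime graph is complete and every cut-set is a single
binary node.
\end{coro}

\begin{proof}
The separators found in the last step of the proof of Proposition \ref{Small} give
sufficiency. Conversely, (P1) implies (a) and hence (c) of that proposition. Let $s$ lie
in a cut-set or on a chordless cycle. Choose neighbours of $s$ in two components that are
adjacent to the whole cut-set, or its two neighbours on the cycle. Every separator of this
pair in $G$ contains $s$. For a cycle or a cut-set of two nodes, it contains another node
as well. The capacity of some such separator is at most two for $W=\emptyset$ and at most
one for $W=N$. This gives the stated restrictions.
\end{proof}

For Ising models, the criterion extends to every conditioning set. It also applies to
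each fixed pattern of positive parameters, for instance to equal interactions. The proof
is in App.\ B.

\begin{coro}\label{AllSets}
In an Ising model, fix positive values for all parameters in \eqref{Model} and multiply
them by $t>0$. For all but finitely many $t$, the following holds for all $i\ne j$ and
$S\subseteq N\setminus\{i,j\}$: $\rho_{ij.S}=0$ if and only if at most two nodes of
$S\cup\{0\}$ separate $i$ and $j$ in $G^+$.
\end{coro}

\subsubsection*{3.4 Totally positive Ising models}

An Ising model is totally positive if its interactions are nonnegative; see Lauritzen,
Uhler and Zwiernik (2021). For these models, the hollow-tree theorem can be strengthened
without excluding any parameter value. The proof is in App.\ C.

\begin{thm}\label{Point}
Consider an Ising distribution with $\lambda_{uv}>0$ on the edges of $G$ and arbitrary
real main effects. It satisfies {\rm(P2)} if and only if $G$ is a hollow tree and every
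variable on a cycle has mean zero. In that case {\rm(P1)} holds as well, and every edge
has a positive overall partial correlation.
\end{thm}

Symmetry on the cycles and property (P1) are here conclusions rather than hypotheses.
By Proposition \ref{Const}, it is even enough to know that the conditional correlations
within prime graphs are constant.

\subsection*{4 Examples with more levels and with parametric cancellations}

Let $i,j$ be uncoupled nodes with levels $\pm1$, with the same neighbours, in a model with
no other nodes and no main effects. Discrete base measures are taken to be uniform.
Lemma \ref{Detach} in App.\ A gives the partial covariance of $i,j$ at lowest order in the
interactions; the two zeros are exact by Theorem \ref{Main}.
\begin{center}\small
\begin{tabular}{lcl}
\hline
common neighbours & capacity & partial covariance\\ \hline
$s$ with levels $0,\pm1$ & 2 & $0$\\
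$s,u$ with levels $\pm1$ & 2 & $0$\\
$s$ with levels $\pm1,\pm3$ & 3 & $(16/5)\,\lambda_{is}^3\lambda_{js}^3$\\
$s$ with levels $0,\pm1$ and $u$ with levels $\pm1$ & 3 &
 $(2/9)\,\lambda_{is}^2\lambda_{js}^2\lambda_{iu}\lambda_{ju}$\\
$s,u,w$ with levels $\pm1$ & 3 &
 $4\,\lambda_{is}\lambda_{js}\lambda_{iu}\lambda_{ju}\lambda_{iw}\lambda_{jw}$\\
$s$ standard Gaussian & $\infty$ & $(2/3)\,\lambda_{is}^3\lambda_{js}^3$\\ \hline
\end{tabular}
\end{center}

The next two palindromic Ising distributions have interactions of both signs. They show
that the hollow-tree theorem does not hold for every single distribution, and that the
sign condition in Theorem \ref{Point} cannot be dropped.

\emph{A hollow tree without {\rm(P1)}.} Let three triangles share the edge $uv$. Give the
six outer edges an interaction $\theta$ with $\cosh^2 2\theta=8/3$, and put
$\lambda_{uv}=\frac14\log(27/32)\ne0$. Summing over one outer node adds
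$L=\frac14\log(8/3)$ to the interaction of $u,v$. For $a=\lambda_{uv}+3L$ we get
$\tanh a=3/5$ and $\tanh(a-2L)=1/5$. Equation \eqref{Book} in App.\ C now gives
$\sigma^{uv}=0$ for an edge that is present.

\emph{Both properties without a hollow tree.} Take the complete graph on $1,2,3,4$. Couple
node $5$ to $1,3$ and node $6$ to $2,4$. Put
$\lambda_{13}=\lambda_{24}=-\frac12\log\cosh2\theta$ and give all other edges the
interaction $\theta>0$. Summing over nodes $5,6$ cancels $\lambda_{13}$ and $\lambda_{24}$
and leaves a palindromic 4-cycle. In all three prime graphs, each conditional mean is thus
an odd function of two signs and hence linear. So (P2) holds. By \eqref{Decomp}, missing
edges have zero concentrations, and edges other than $13$ and $24$ have nonzero ones.
Finally $\sigma^{13}=\sigma^{24}=\beta^2/r>0$, where $\beta=\frac12\tanh2\theta$ is the
common slope and $r$ the residual variance in the regression of $X_5$ on $X_1,X_3$.
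So (P1) holds too, although one prime graph is complete in four nodes.

\subsection*{5 Discussion}

In the models of Theorem \ref{Main}, a zero partial correlation that persists over all
parameter values always stems from an exactly linear regression. Either one of the two
nodes is Gaussian, or a separator has so few level combinations that the regressions on
it must be linear. For example, if no node is Gaussian and each has at least four levels,
then $\Sigma^{-1}$ typically has no zero at all, however sparse the graph.

The theorem also says what a search for zero partial correlations estimates. For almost
all parameter values, its target is the graph $G$ with an edge added for every
non-Gaussian pair that has no separator of capacity at most two in $G^+$. Corollary
\ref{Graphs} describes when nothing is added.

Some questions are not settled here. We have not treated asymmetric base measures with
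main effects at only some nodes, nor general conditioning sets beyond Ising models. We
also do not know whether exceptional values of $t$ really occur in Corollary
\ref{AllSets}.

\subsection*{Appendix A: Effects of detaching a node}

Expansions in weak interactions are a standard tool for Ising models; see Georges and
Yedidia (1991) and Sessak and Monasson (2009). We need only a first term, for one node at
a time.

Consider a model with node set $U$ and no main effects. For polynomials $F,H$ and
$S\subseteq U$, let $R_S(F,H)$ be the covariance of their residuals after least-squares
regression on $1$ and $X_S$. It is symmetric and bilinear, and it is unchanged when an
affine function of $x_S$ is added to an argument. It equals $\E(FQ)$, where $Q$ is the
residual of $H$.

Fix a node $v$, put $h=\sum_w\lambda_{vw}x_w$, and multiply all interactions at $v$ by
$z\in[0,1]$. A superscript minus refers to the model with $v$ deleted. The cumulants of
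$\nu_v$ are $\kappa_1,\kappa_2,\ldots$

\begin{lem}\label{Detach}
Let $F,H$ be polynomials free of $x_v$, and let $z\downarrow0$.

{\rm(a)} Let $S\subseteq U\setminus\{v\}$ contain all neighbours of $v$. If $m\ge2$ and
$\kappa_l=0$ for $3\le l\le m$, then
\[
R_S(x_v,H)=z^m\,\frac{\kappa_{m+1}}{m!}\,R^-_S(h^m,H)+O(z^{m+1}).
\]

{\rm(b)} Let $k\ge1$, and let $\pi$ be a polynomial with $\int x^l\pi\,d\nu_v=0$ for
$0\le l<k$. With $\gamma=\int x^k\pi\,d\nu_v$,
\[
R_U(\pi(x_v)F,H)=z^k\,\frac{\gamma}{k!}\,R^-_{U\setminus\{v\}}(h^kF,H)+O(z^{k+1}).
\]
\end{lem}

\begin{proof}
The distribution has density $e^{zx_vh}/Z(z)$, with $Z(0)=1$, relative to the product of
$\nu_v$ and the model without $v$. By the moment assumption, Taylor coefficients in $z$
may be computed under the integral. All regression coefficients are smooth in $z$.

(a) Let $Q_z$ be the residual of $H$ on $1,X_S$. It is free of $x_v$ and orthogonal to $1$
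and $h$, so
\[
R_S(x_v,H)=\E\{(X_v-\kappa_1-\kappa_2zh)Q_z\}.
\]
Let $M$ be the formal moment generating series of $\nu_v$. Integration over $x_v$ produces
the factor $M'(y)-(\kappa_1+\kappa_2y)M(y)$ at $y=zh$. By the definition of cumulants,
this series equals $\kappa_{m+1}y^m/m!$ plus terms of higher order. Since $Q_0$ is the
residual in the model without $v$, the claim follows.

(b) Take $S=U\setminus\{v\}$, and let $Q_z,T_z$ be the residuals of $H,x_v$ on $1,X_S$.
The residual of $H$ on $1,X_U$ is $Q_z-b_zT_z$, where $b_z=R_S(x_v,H)/R_S(x_v,x_v)$.
Part (a) with $m=2$ gives $b_z=O(z^2)$. By the orthogonality of $\pi$,
\[
\E(\pi FQ_z)=z^k\frac{\gamma}{k!}\E^-(h^kFQ_0)+O(z^{k+1}),\qquad
\E(\pi FT_z)=O(z^{k-1}),
\]
the latter because $T_z$ has degree one in $x_v$. Together these prove (b).
\end{proof}

We use the lemma as follows. Suppose that its left-hand side is zero for all interactions,
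and that $\kappa_{m+1}$, respectively $\gamma$, is not zero. The leading term is a
polynomial in the $\lambda_{vw}$ that vanishes on a box, so all its coefficients vanish.
Hence \emph{$R^-$ is identically zero when the power of $h$ is replaced by any monomial of
that degree in the neighbours of $v$}.

We also need the monic orthogonal polynomials $p_k$ of $\nu_v$. They are nonzero in
$L^2(\nu_v)$ for $k\le c_v$. For symmetric $\nu_v$, they satisfy $xp_0=p_1$ and
$xp_k=p_{k+1}+a_kp_{k-1}$ with $a_k>0$ for $1\le k\le c_v$, where $p_{c_v+1}=0$ if $c_v$ is
finite. By induction on $n$, in $L^2(\nu_v)$,
\begin{equation}\label{Orth}
x^n=\sum_k e_{nk}\,p_k,\qquad e_{nk}>0,
\end{equation}
where the sum is over all $k\le\min(n,c_v)$ that have the parity of $n$.

\subsection*{Appendix B: Proofs of Theorem \ref{Main} and Corollary \ref{AllSets}}

\noindent{\bf\textit{Two forms of part (I).}}
If all base measures are symmetric, Proposition \ref{Ghost} lets us work on $G^+$ without
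main effects; we then put $q=3$. Otherwise $W=N$. We then work on $G$, absorb fixed main
effects into the base measures, and put $q=2$. In both cases, call the node set $U$.
Condition (ii) says that $i,j$ have a separator of capacity less than $q$.

\medskip
\noindent{\bf\textit{Sufficiency in part (I).}}
If $i$ is Gaussian, its conditional mean given all other nodes is affine in its
neighbours. The least-squares coefficient of an uncoupled node $j$ is then zero.

Next let $C$ be a separator of capacity less than $q$. Let $A$ be the component of $i$
after removal of $C$, and put $B=U\setminus(A\cup C)$. Then
$\E(X_A\mid X_B,X_C)=\E(X_A\mid X_C)$. For $q=2$, this depends on at most one binary
variable and is affine. For $q=3$, it is an odd function of at most two variables with
levels of the form $\pm a$, or of one variable with levels $0,\pm a$. Such functions are
linear. In both cases the least-squares coefficients of $X_B$ vanish, and so does the
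block $(A,B)$ of $\Sigma^{-1}$. For binary nodes this is the argument of Tao, Li and Xue
(2021). It does not need a connected graph.

\medskip
\noindent{\bf\textit{Necessity in part (I).}}
Let $i,j$ be coupled, and set all other interactions to zero. Their covariance is
$\lambda_{ij}\var(X_i)\var(X_j)+O(\lambda_{ij}^2)$, so $\sigma^{ij}$ is not identically
zero.

Now let $i,j$ be uncoupled and non-Gaussian, with no separator of capacity less than $q$.
Suppose that $\sigma^{ij}\equiv0$, that is $R_{U\setminus\{i,j\}}(x_i,x_j)\equiv0$. We
derive a contradiction in four steps.

\emph{Step 1: the cumulants and the flow.}
Let $m+1$ and $m'+1$ be the orders of the first nonzero cumulants of $\nu_i$ and $\nu_j$
beyond the second. They exist because normal distributions are determined by their
moments. For $q=3$, symmetry makes $m,m'$ odd and at least three. For $q=2$, we choose the
absorbed main effects so that $m=m'=2$. This is possible, since the cumulant generating
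function of a non-Gaussian measure is not quadratic on any interval. Thus $m-q$ and $m'-q$
are even and nonnegative.

By Theorem \ref{Flow}, there is a shortest $q$-flow from $i$ to $j$. Let $D$ be the set of
neighbours of $j$ that it uses; these send units only to $j$. Order its other inner nodes
as $v_1,\ldots,v_r$ so that units move only forward. For $0\le l\le r$, let $M_l$ be the
monomial with one factor $x_w$ for each unit that passes along an edge from
$\{i,v_1,\ldots,v_l\}$ to a node $w$ outside this set. Each $M_l$ has degree $q$ and is
free of $x_j$. The exponent of $x_{v_l}$ in $M_{l-1}$ is $k_{v_l}$, and
$M_r=\prod_{w\in D}x_w^{k_w}$.

\emph{Step 2: deleting $i$ and $j$.}
Choose $b\in D$. Put $s=v_1$ if $r\ge1$ and $s=b$ otherwise; in both cases $s$ is a
neighbour of $i$. Then
\[
F_0=M_0\,x_s^{m-q},\qquad H=M_r\,x_b^{m'-q}
\]
are monomials of degrees $m,m'$ in the neighbours of $i,j$, respectively. Apply Lemma
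\ref{Detach}(a) first at $i$ and then at $j$. This gives $R(F_0,H)\equiv0$ in the model
without $i,j$. From here on, $R$ refers to regression on all nodes not yet deleted.

\emph{Step 3: deleting $v_1,\ldots,v_r$.}
Put $F_l=M_l$ for $l\ge1$. We show that $R(F_{l-1},H)\equiv0$ implies $R(F_l,H)\equiv0$
after deletion of $v=v_l$. Put $k=k_v$ and write $F_{l-1}=x_v^nF$, where $F$ is free of
$x_v$ and has degree $q-k$. Here $n=k$, except that $n=k+m-q$ for $l=1$. Note that $H$ is
free of $x_v$.

Let $\pi$ be $x^n$ minus its projection, in $L^2(\nu_v)$, on the polynomials of degree less
than $k$. For $q=2$, this projection has degree at most $k-1$. For $q=3$, by parity, it has
degree at most $k-2$ and is zero if $k=1$. In both cases its product with $F$ is affine.
Hence $R(\pi(x_v)F,H)\equiv0$. Moreover,
\[
\gamma=\int x^k\pi\,d\nu_v=\int x^np_k\,d\nu_v>0 .
\]
Indeed, $p_k$ is nonzero because $k\le c_v$. This settles the case $n=k$, and \eqref{Orth}
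settles $n>k$, which occurs only for $q=3$. Now apply Lemma \ref{Detach}(b), replacing
$h^k$ by the product of the variables to which $v$ sends its $k$ units. The result is
$R(F_l,H)\equiv0$.

\emph{Step 4: the contradiction.}
Set all remaining interactions to zero, so that the variables are independent. Expand
$F_r$ and $H$ in products of orthogonal polynomials. Then $R(F_r,H)$ is a sum over the
products of total degree at least two. Each contributes its squared norm times its
coefficients in $F_r$ and in $H$. All contributions are nonnegative: for $q=2$ because
$F_r=H$, and for $q=3$ by \eqref{Orth}. The product $\prod_{w\in D}p_{k_w}(x_w)$ has degree
$q$, and its contribution is positive because $k_w\le c_w$. So $R(F_r,H)>0$, a
contradiction.

Finally, a concentration that is not identically zero is a nonzero analytic function in
the interior of the box. Its zeros therefore form a null set. \hfill$\square$

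\medskip
\noindent{\bf\textit{Sufficiency in part (II).}}
Property (P2) is classical for Gaussian distributions and trivial for a prime graph that
is an edge. In the third case, the margin of each other prime graph is Markov over that
cycle and invariant under switching all signs. Each conditional mean in it is an odd
function of two binary variables, hence linear. Proposition \ref{Const} applies after
rescaling the levels.

\medskip
\noindent{\bf\textit{Necessity in part (II).}}
Assume (P2) for all parameter values. Suppose that some node is not Gaussian, and let $P$
be any prime graph with at least three nodes. Every node of $P$ has at least two
neighbours in $P$.

Take an edge $uv$ of $P$ and put $Y=X_{P\setminus\{u,v\}}$. Let $\lambda_{uv}=\varepsilon$
be the only nonzero parameter at $u$. Along a sequence $\varepsilon\to0$, the conditional
correlation of $u,v$ given $Y$, divided by $\varepsilon$, tends almost surely to
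$\{\var(X_u)\var(X_v\mid Y)\}^{1/2}$, evaluated at $\varepsilon=0$. Null sets do not depend
on the parameters. Therefore
\begin{equation}\label{Var}
\var(X_v\mid Y)\text{ is almost surely constant whenever all interactions at $u$ vanish.}
\end{equation}

Let $w\ne u$ be another neighbour of $v$ in $P$. Keep only the interaction
$\lambda_{vw}=y$ and the interactions along one path, possibly of length zero, that starts
at $v$ and has no other node in $P$. Absorbing the main effects and integrating out this
path turns $\nu_v$ into a measure $\nu^*$, with cumulants $\kappa^*_n$. The variance in
\eqref{Var} has the Taylor series $\sum_{n\ge0}\kappa^*_{n+2}(yX_w)^n/n!$ in $y$. Applying
\eqref{Var} along a sequence $y\to0$ shows that
\begin{equation}\label{Cum}
\kappa^*_{n+2}X_w^n\text{ is almost surely constant for each }n\ge1 .
\end{equation}

First take a shortest path from $P$ to a non-Gaussian node $o$, with nonzero interactions,
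and let $v$ be its first node. We claim that $\nu^*$ is not Gaussian. This is clear for
$v=o$. Otherwise all nodes before $o$ are Gaussian, and in the model on the path, $X_v$ is
a nonconstant affine function of $X_o$ plus independent normal noise. If $X_v$ were normal,
characteristic functions would show that $X_o$ is normal. But the law of $X_o$ is $\nu_o$
times the exponential of a quadratic, so $\nu_o$ would be Gaussian. This proves the claim.

By \eqref{Cum}, $|X_w|$ is now constant for every neighbour $w$ of $v$ in $P$. These
neighbours are thus binary, and so non-Gaussian themselves. Repeating the argument with
paths of length zero, we find that every node of $P$ has two levels of the form $\pm a$.

Next suppose that $W\ne\emptyset$. Take a shortest path from $P$ to $W$, again with first
node $v$. We can give $\nu^*$ a nonzero mean. For $v\in W$, choose $\lambda_v$ accordingly.
Otherwise the base measures are symmetric. In the Taylor series of the mean, the product of
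the path interactions and the final main effect then has as its coefficient the product of
the variances along the path, which is not zero. A measure on $\pm a$ with nonzero mean
has $\kappa_3^*\ne0$. This contradicts \eqref{Cum} for $n=1$, so $W=\emptyset$.

Finally, suppose that $v$, with levels $\pm a$, has three neighbours $u,w,w'$ in $P$. Let
only $\lambda_{vw}$ and $\lambda_{vw'}$ be nonzero. The variance in \eqref{Var} is then
$a^2\sech^2\{a(\lambda_{vw}X_w+\lambda_{vw'}X_{w'})\}$, which is not constant. Hence $P$
is a cycle. \hfill$\square$

\medskip
\noindent{\bf\textit{Proof of Corollary \ref{AllSets}.}}
We work on $G^+$. Let $\bar G$ couple every pair that has no separator of at most two nodes
in $G^+$, including the pairs coupled in $G^+$. Pairs uncoupled in $\bar G$ have zero
concentration for every $t$. We show that all other pairs $u,v$ have positive partial
covariance, given all remaining nodes, for small $t$.

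For an edge of $G^+$, this covariance is $t\lambda_{uv}+O(t^2)$. For another edge of
$\bar G$, consider its Taylor series in the interactions. The coefficient of a monomial
can be computed on the subgraph formed by the edges occurring in it. By sufficiency in
part (I) and Theorem \ref{Flow}, the coefficient is zero unless this subgraph contains
three paths from $u$ to $v$ with disjoint interiors. Now let the monomial be exactly the
product of the interactions along three such paths. Steps 2 to 4 then extract its
coefficient. Each end contributes the factor $\kappa_4=-2$ and all other factors are one,
so the coefficient is $4$. The terms of lowest degree in $t$ are therefore all positive.

Put $A=N\setminus S$ and let $K$ be the block $(A,A)$ of $\Sigma^{-1}$. The partial
covariance of $i,j$ given $S$ is $(K^{-1})_{ij}$. If no path of $\bar G$ within $A$ joins
$i$ and $j$, it is zero for all $t$. Suppose that there is such a path. For small $t$,
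write $K=cI-B$, with $c$ larger than all eigenvalues of $K$. Then $B$ has nonnegative
elements, and $K^{-1}=\sum_nB^n/c^{n+1}$ gives $(K^{-1})_{ij}>0$. The partial covariance
is a ratio of finite sums of real exponentials in $t$, so it has only finitely many zeros.

It remains to translate the path condition. A set of at most two nodes separates a pair
in $\bar G$ exactly when it does so in $G^+$, since no edge of $\bar G$ joins different
components left by its removal from $G^+$. So $\bar G$ satisfies (a), and hence (b), of
Proposition \ref{Small}. Thus $S\cup\{0\}$ separates $i,j$ in $\bar G$ if and only if at
most two of its nodes separate them in $G^+$. \hfill$\square$

\subsection*{Appendix C: Proof of Theorem \ref{Point}}

For real $x,y,z$, put
\[
\Delta=\tanh(x+y-z)+\tanh(x-y+z)+\tanh(-x+y+z)-\tanh(x+y+z).
\]
Combining the first two terms and the last two by the addition formulas gives
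\begin{equation}\label{Tanh}
\Delta=\frac{\sinh2x\,\sinh2y\,\sinh2z}
{\cosh(x+y-z)\cosh(x-y+z)\cosh(-x+y+z)\cosh(x+y+z)}.
\end{equation}
It follows that the conditional mean $\tanh(\lambda_w+\sum_s\lambda_{ws}x_s)$ is affine
only if at most two of its parameters are nonzero. To see this, multiply $\lambda_w$ by an
extra sign $x_0$, which turns an affine function into a linear one, and switch signs to
make all parameters nonnegative. If three or more are positive, split the variables into
three groups with positive parameter sums $x,y,z$, and equate the variables within each
group. Linearity would give $\Delta=0$, contrary to \eqref{Tanh}.

\medskip
\noindent{\bf\textit{From (P2) to the structure.}}
Let $P$ be a leaf in Theorem \ref{Tree}, with cut-set $C$; take $C=\emptyset$ if $P=G$.
Suppose that $P$ has at least three nodes. A node $w\in P\setminus C$ has at least two
neighbours, all in $P$, and its conditional mean is affine by Proposition \ref{Const}.
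So it has exactly two neighbours and $\lambda_w=0$.

A component of $P\setminus C$ is therefore either a cycle, and then all of $P$, or a path
attached at nodes $s,s'\in C$, possibly equal. In the second case the path and the
complete set $\{s,s'\}$ form a cycle. This cycle is all of $P$, because $P$ is prime.

Summing over this path adds a positive amount to $\lambda_{ss'}$, or changes nothing if
$s=s'$. If instead $P$ is an edge, summing over its outer node changes only a main effect.
In all cases we are left with an Ising model with positive interactions on the remaining
prime graphs, and (P2) still holds. By induction, $G$ is a hollow tree. We may remove
leaves until any chosen cycle among the prime graphs is left. The argument with
$C=\emptyset$ shows that its margin has no main effects, so its variables have mean zero.

\medskip
\noindent{\bf\textit{From the structure to (P2).}}
Every positive function of two binary variables has the Ising form. In a hollow tree, the
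margin of a prime graph is therefore an Ising model on that prime graph. The logarithm of
its normalising constant is even and strictly convex in the main effects, and its gradient
is the vector of means. Zero means thus force zero main effects. On a cycle, each
conditional mean is then an odd function of two signs, and Proposition \ref{Const} gives
(P2).

\medskip
\noindent{\bf\textit{Property (P1).}}
By Proposition \ref{Sum}, it remains to show that $\sigma^{uv}<0$ for each edge. If $uv$
lies on no cycle, only the prime graph $\{u,v\}$ contributes to \eqref{Decomp}. Its margin
has the interaction $\lambda_{uv}>0$, which gives the claim.

Otherwise let $P_1,\ldots,P_n$ be the prime graphs containing $u,v$. They are cycles, and
$n-1$ cut-sets equal $\{u,v\}$. Remove all other prime graphs as above. This leaves an
Ising model with positive interactions, with $\lambda_{uv}$ unchanged, and with zero means,
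hence without main effects. Let $\tanh L_l$ be the product of the $\tanh\lambda$ over the
edges of $P_l$ other than $uv$. Summing over $P_l\setminus\{u,v\}$ adds $L_l>0$ to the
interaction of $u,v$. With $a=\lambda_{uv}+\sum_lL_l$, the margin of $\{u,v\}$ has
correlation $\tanh a$ and concentration $-\cosh^2a\,\tanh a$.

In the margin of $P_l$, the edge $uv$ has the interaction $J=a-L_l$. Let $w$ be the other
neighbour of $u$, with interaction $J'$. Let $J''$ be the interaction induced between $w$
and $v$ by the rest of the cycle, so that $\tanh L_l=\tanh J'\tanh J''$. Put
$d_\pm=\cosh(J\pm J')$. The probabilities of $X_vX_w=\pm1$ are proportional to
$e^{\pm J''}d_\pm$. In the regression of $X_u$ on the other nodes of $P_l$, the slope for
$X_v$ and the residual variance are therefore
\[
\frac{\sinh2J}{2d_+d_-}\qquad\text{and}\qquad
\frac{e^{J''}/d_++e^{-J''}/d_-}{e^{J''}d_++e^{-J''}d_-}.
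\]
Their ratio is minus the concentration of $u,v$ within $P_l$. It equals
\[
\frac{\sinh2J}{2}\,\frac{1+\tanh J\tanh L_l}{1-\tanh J\tanh L_l}
=\frac{\cosh^2a}{2}\,\{\tanh a+\tanh(a-2L_l)\}.
\]
With $g(L)=\tanh a-\tanh(a-2L)$, equation \eqref{Decomp} becomes
\begin{equation}\label{Book}
-\sigma^{uv}=\frac{\cosh^2a}{2}\Big\{g(a)-\sum_{l=1}^ng(L_l)\Big\}.
\end{equation}
This calculation is valid for palindromic models with interactions of any sign.

For $x,y\ge0$ and $z=a-x-y\ge0$, equation \eqref{Tanh} gives
$g(x+y)-g(x)-g(y)=\Delta\ge0$. With positive interactions, the braces in \eqref{Book} are
therefore at least $g(\lambda_{uv})>0$. \hfill$\square$

\end{document}
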